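# Blind Spots of the Delay Adversary in Multi-armed Bandits with Composite and Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial multi-armed bandits in which the reward of a pull is spread over the next $d$ slots and only the sum of the arriving pieces is observed. With total rewards fixed in advance, the regret is known to grow like $\sqrt T$ if the spread is oblivious, and like $T^{2/3}$ if it may depend on all past pulls. We ask which past pulls the adversary must see to force the higher rate. Let $S$ be the set of lags at which it sees the player's pulls, and let $L$ be the least $\ell\ge d$ such that $S$ misses $\ell-d+1,\dots,\ell-1$. For $N$ arms and every $S$, we prove that the minimax regret is

$$\min\{\sqrt{LNT},\ (dN)^{1/3}T^{2/3},\ T\}$$

up to a factor $O(\log^{3/2}d)$. Thus a single gap in the adversary's view restores $\sqrt T$ regret, even if it sees every other pull. For adversaries with finite memory, our bounds match up to absolute constants. We also show that a player can adapt to an adversary that forgets, but in general cannot adapt to one that reacts slowly.

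## 1 Introduction

In the adversarial multi-armed bandit (MAB) problem (Auer et al. 2002), a player pulls one of $N$ arms in each of $T$ slots and competes with the best fixed arm. Under composite and anonymous feedback (Cesa-Bianchi, Gentile, and Mansour 2018), each reward arrives in pieces over $d$ slots, and the player sees only the total that arrives in each slot. An advertiser who observes daily sales, but not which advertisement caused them, is in this position.

Wang, Wang, and Huang (2021) proposed a variant in which the *amount* of each reward is fixed before the game, while its *timing* may react to the player. Their ARS-EXP3 algorithm has $O(T^{2/3})$ regret, and they explain this exponent by an analogy with switching costs. Wan, Sun, and Zhang (2022) proved that the exponent is optimal.

The adversary in the experiments of Wang et al., however, is a modest one. It postpones a reward only when the best arm has been pulled $3d$ times in a row. In those experiments this is enough to give linear regret to CLW, the $\sqrt T$ algorithm for oblivious spreads. Yet this adversary never looks more than $3d$ slots back. Do adversaries of this kind really force $T^{2/3}$? More generally, *what must the delay adversary see in order to do so?* The question is natural in applications, since customers may forget old advertisements and a competitor may learn of a campaign only some days later.

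We answer it for every set of visible lags. To conceal the advantage of an arm for a long time, the adversary has to pass that advantage from one reward vector to the next. Each vector can hold it for at most $d$ slots, and each handover requires knowing that the arm was pulled. One sufficiently long gap in the adversary's view breaks this chain.

Our contributions are the following.

1. We determine the minimax regret for every view, up to a factor that depends only on $d$ (Theorem 1). The view matters only through its first *blind lag* $L$. For memory $m$, the rate is exactly of order $\min\{\sqrt{(m+d)NT},(dN)^{1/3}T^{2/3},T\}$. For reaction time $\ell_0$, it jumps from $T^{2/3}$ to $\sqrt T$ between $\ell_0=d-1$ and $\ell_0=d$.

2. We give the Blind-Lag Tree (BLT) algorithm, which exploits even a single blind lag (Theorem 2). Its reward estimates are exactly unbiased, however the spread depends on the visible pulls.

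3. We prove a lower bound for every view, with no logarithmic loss (Theorem 3). For unrestricted adversaries it improves the $\tilde\Omega(N^{1/3}T^{2/3})$ bound of Wan et al. to the tight $\Omega((dN)^{1/3}T^{2/3})$ when $T\ge dN$.

4. We study players who know neither $d$ nor the view (Theorem 4). One algorithm comes arbitrarily close to $\sqrt T$ against all finite-memory adversaries. In contrast, two classes of slow adversaries each have minimax regret $\Theta(\sqrt T)$, while their union forces $\Omega(T^{2/3})$.

The paper is theoretical and reports no simulations.

### 1.1 Related Works

Anonymous feedback was introduced for stochastic bandits by Pike-Burke et al. (2018). For oblivious adversaries, Cesa-Bianchi et al. (2018, 2022) obtain $O(\sqrt{dNT})$ regret and a lower bound that matches it up to a logarithmic factor. For non-oblivious spreads, Wang et al. (2021) obtain $O((d+\sqrt{N\log N})T^{2/3})$ without knowing $d$. Wan et al. (2022) obtain $\tilde O(dN^{1/3}T^{2/3})$ and the lower bound quoted above. These results concern the two extreme views, and we know of none for the views in between.

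The bounded-memory assumption of Wan et al. is placed on the reward *amounts*, and they leave the memory of the delay adversary unrestricted. Memory in the amounts is the subject of policy regret (Arora, Dekel, and Tewari 2012), where one slot of memory already forces $\tilde\Omega(T^{2/3})$ (Dekel et al. 2014). Our results show that memory in the timing behaves differently.

We borrow several tools. Our exploration noise has the structure of the binary tree mechanism for private counting (Dwork et al. 2010; Chan, Shi, and Song 2011). Here it randomizes the actions and feeds a likelihood-ratio gradient estimate (Williams 1992). The outer learner combines:

- Tsallis-entropy mirror descent (Audibert and Bubeck 2009; Abernethy, Lee, and Tewari 2015);
- comparisons between two sampled arms (Gajane, Urvoy, and Clérot 2015);
- truncation with a bonus for heavy tails (Bubeck, Cesa-Bianchi, and Lugosi 2013; Cheng, Zhou, and Ji 2024);
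- interleaved copies of one learner (Weinberger and Ordentlich 2002).

As in Cesa-Bianchi et al. (2018), our lower bound reduces each block of slots to one observation corrupted by noise common to all arms.

## 2 Adversarial MAB with a Partially Informed Delay Adversary

Section 2.1 gives the model and the main theorem. Section 2.2 presents the algorithm, and Section 2.3 the lower bound. Complete proofs are in the appendix.

### 2.1 Model Setting

Let $N\ge2$ and $d\ge2$, and let the horizon $T$ be known. Intervals such as $[1,n]$ denote sets of integers when they index slots, lags or cells.

In slot $t$, arm $i$ has a reward vector $\boldsymbol r_i(t)\in\mathbb R_+^d$. If the arm is pulled, the component $r_{i,\tau}(t)$ arrives in slot $t+\tau$. The player pulls $a(t)$ and observes only

$$Z(t)\triangleq\sum_{\tau=1}^{d}r_{a(t-\tau),\tau}(t-\tau),$$

where terms from before slot 1 are zero.

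A *view* is a set $S\subseteq\mathbb N_+$. A *$(d,S)$-adversary* fixes two things before the game:

- the totals $s_i(t)\in[0,1]$;
- for each $i$ and $t$, an arbitrary map from the visible pulls $(a(t-k):k\in S,\ k<t)$ to a vector $\boldsymbol r_i(t)$ with $\|\boldsymbol r_i(t)\|_1=s_i(t)$.

A randomized adversary is a mixture of these. The regret is

$$Reg(T)\triangleq\max_i\sum_{t\le T}s_i(t)-\mathbb E\sum_{t\le T}s_{a(t)}(t).$$

We write $Reg^*(T;d,S)$ for its minimax value when the player knows $d$ and $S$. The view $S=\emptyset$ is the model of Cesa-Bianchi et al., and $S=\mathbb N_+$ is that of Wang et al.

**Definition.** An integer $\ell\ge d$ is a *blind lag* if $S\cap[\ell-d+1,\ell-1]=\emptyset$. Let $L$ be the smallest blind lag, with $L=\infty$ if there is none, and put

$$\Phi\triangleq\min\{\sqrt{LNT},\ (dN)^{1/3}T^{2/3},\ T\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $N,d,T$ and all $S$,*

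$$c\,\Phi\le Reg^*(T;d,S)\le C(\log d)^{3/2}\,\Phi .$$

For example, let $d=2$. An adversary that sees the whole past except the pull made exactly $k$ slots ago can force only $\Theta(\sqrt{kNT})$ regret for large $T$. In the other direction, for any $d$, an adversary that sees only the multiples of $d-1$ is as strong as an unrestricted one, up to constants.

**Corollary 1.** *The following hold with absolute constants.*

(i) *(Forgetful adversaries.) If $S=[1,m]$ with $0\le m\le\infty$, then*

$$Reg^*=\Theta\big(\min\{\sqrt{(m+d)NT},\ (dN)^{1/3}T^{2/3},\ T\}\big).$$

(ii) *(Slow adversaries.) Let $S=\{\ell_0,\ell_0+1,\dots\}$ and $T\ge dN$. If $\ell_0<d$, then $Reg^*=\Theta((dN)^{1/3}T^{2/3})$. If $\ell_0\ge d$, then $Reg^*$ is $\Omega(\sqrt{dNT})$ and $O(\sqrt{dNT}\log^{3/2}d)$. If $\ell_0\ge2d$, the logarithm can be dropped.*

In particular, the adversary in the experiments of Wang et al. can be held to $O(\sqrt{dNT})$ regret, the same order as an oblivious one.

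To see the role of blind lags, let

$$B(t)\triangleq\sum_{v=1}^{d-1}\sum_{\tau>v}r_{a(t-v),\tau}(t-v)$$

be the reward that was generated before slot $t$ and arrives after slot $t$. We regard $Z(t)$ and $B(t)$ as functions of the sequence of pulls.

**Lemma 1.** *We have $0\le B(t)\le d-1$ and*

$$Z(t+1)=s_{a(t)}(t)+B(t)-B(t+1).\tag{1}$$

*If $\ell$ is blind, then changing $a(u)$ alone does not change $B(u+\ell)$.*

*Proof.* The quantity $B(t)$ collects parts of $d-1$ vectors of norm at most 1. The reward generated up to slot $t$ that arrives after slot $t$ equals both $B(t)+s_{a(t)}(t)$ and $Z(t+1)+B(t+1)$, which gives (1). Finally, $B(u+\ell)$ involves only the vectors of the slots $u+k$ with $k\in[\ell-d+1,\ell-1]$. Each such $k$ is positive and lies outside $S$. ∎

By telescoping, changing $a(u)$ from $j$ to $i$ changes $Z(u+1)+\dots+Z(u+L)$ by exactly $s_i(u)-s_j(u)$. A window one slot shorter or one slot longer need not have this property.

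### 2.2 BLT Algorithm

There is a difficulty in using Lemma 1. Pulling one arm for a long stretch gives a strong signal, but changes many pulls at once, and only one of them may sit at a blind lag. Randomizing each slot independently respects the blind lag, but each pull must then be detected in a sum of $L$ observations. We therefore randomize at all dyadic scales simultaneously.

**Rounds and cells.** Call a pair $(n,b)$ of positive integers *admissible* if all lags in $[(n-1)b+1,nb]$ are blind. This implies $n\ge2$ and $nb\ge d$. If $L<\infty$, then $(L,1)$ is admissible.

We divide time into $K=\lceil T/(nb)\rceil$ rounds, each made of $n$ cells of $b$ slots. When discussing a round, we number its cells $1,\dots,n$ and those of the next round $n+1,\dots,2n$. Define

$$Q_x\triangleq\sum_{t\in\text{cell }x}Z(t+1).$$

**The tree.** Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, the *nodes* of level $j$ are the intervals $[y2^j+1,(y+1)2^j]\subseteq[1,2^J]$. The node of level $J$ is the root. Given a number $\kappa\ge1+d/b$, set

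$$c_j=\sqrt{2^j/n}+\min\{1,\kappa2^{-j}\},\qquad w_j=c_j^{1/3},\qquad \Gamma=\sum_{j=0}^Jw_j^2,\qquad\sigma=15\,\Gamma^{3/2}.$$

Write $w_I=w_j$ for a node $I$ of level $j$. In every round, each node receives a fresh independent Laplace variable $\theta_I$ with density $e^{-|\theta|/w_I}/(2w_I)$. Put

$$\xi_I=\operatorname{sign}\theta_I,\qquad X_u=\sum_{I\ni u}\theta_I\quad(1\le u\le n).$$

All $X_u$ have the same density. Let $\rho$ be its value at $0$.

**The estimate.** For $1\le x<n$, let $P(x)$ be the partition of $[1,x]$ into nodes of decreasing sizes given by the binary expansion of $x$. Define

$$\varphi_x=\sum_{I\in P(x)}\frac{\xi_I}{w_I},\qquad\varphi_n=\frac{\xi_{\rm root}}{w_J},\qquad\varphi_{n+x}=\varphi_n-\varphi_x .$$

The estimate for round $k$ is

$$D_k\triangleq\frac1{nb\rho}\sum_{x=1}^{2n-1}\varphi_xQ_x.\tag{2}$$

**The update.** Let $\eta=1/(4\sigma\sqrt K)$ and $\mathcal D(q,p)=\sum_i(\sqrt{q_i}-\sqrt{p_i})^2/\sqrt{p_i}$. Given a distribution $p_k$, an arm $A_k$ and the estimate $D_k$, set

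$$g_{k,i}=\frac{\mathbb I[A_k=i]\,D_k}{p_{k,i}}\,\mathbb I\Big[|D_k|\le\frac{\sqrt{p_{k,i}}}{4\eta}\Big]+\frac{4\eta\sigma^2}{\sqrt{p_{k,i}}},\qquad p_{k+3}=\operatorname*{argmax}_{q}\big\{\eta\langle q,g_k\rangle-\mathcal D(q,p_k)\big\},\tag{3}$$

where $q$ ranges over the probability simplex.

> **Algorithm 1: Blind-Lag Tree (BLT)**
>
> **Input:** $n,b,\kappa,T$. Let $p_1,p_2,p_3$ be uniform.
>
> For rounds $k=1,\dots,K$:
>
> 1. Draw $A_k,A_k'\sim p_k$ independently, and draw the variables $\theta_I$.
> 2. For $u=1,\dots,n$, pull $A_k$ throughout cell $u$ if $X_u>0$, and $A'_k$ otherwise.
> 3. Once round $k+1$ has ended, compute $D_k$ by (2) and $p_{k+3}$ by (3).

The update skips two rounds so that the pulls of round $k+1$ do not depend on the random choices of round $k$.

**Theorem 2.** *If $(n,b)$ is admissible and $\kappa\ge1+d/b$, then against every $(d,S)$-adversary BLT satisfies*

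$$Reg(T)\le600\,(10+\log_2\kappa)^{3/2}\sqrt{nbNT}.$$

**Remark 1.** The round length does not grow with $T$, and BLT may switch arms in every round. ARS-EXP3 uses long rounds because each switch biases its estimates. With a blind lag this bias cancels exactly, so the analogy with switching costs no longer applies.

*Proof Sketch of Theorem 2.* Shift one variable $X_u$ slightly. By Lemma 1, the mean of $Q_u+\dots+Q_{u+n-1}$ changes at rate $\rho$ times the advantage of $A_k$ over $A'_k$ in cell $u$. Sum over $u$ and exchange the sums. We then need the derivative of $\mathbb EQ_x$ when a whole interval of the $X_u$ is shifted. Each such interval is a signed sum of a few nodes, and the derivative is $\mathbb E[\varphi_xQ_x]$. Hence $D_k$ is unbiased.

For the variance, the adversary can move only $O(d)$ reward across the ends of an interval. So only $O(1+\log\kappa)$ levels of the tree contribute substantially. The update (3) turns these two facts into the regret bound. ∎

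### 2.3 Regret Lower Bound

**Theorem 3.** *For all $N,d,T$ and $S$, we have $Reg^*(T;d,S)\ge\Phi/4200$.*

*Proof Sketch of Theorem 3.* Give one arm a bonus $\varepsilon$. Below $L$, the view contains a chain of lags with gaps at most $d-1$. By relaying the bonus along this chain, the adversary can impose any delay up to $M\le L$ on it, provided that $\varepsilon M=O(d)$.

Use blocks of length $b=M/2$. Pay the bonus earned in each block evenly over the next block, on top of a random level that is common to all arms and constant within the block. Each block then yields one noisy number, and a bonus of order $\sqrt{bN/T}$ cannot be located. Optimizing $b\le L/2$ gives the result. ∎

## 3 Adversarial MAB with an Unknown View

The algorithms of Wang et al. need no information about the delay. For oblivious spreads, their ARS-CLW algorithm comes arbitrarily close to the $\sqrt T$ rate. This guarantee extends to all forgetful adversaries, but fails for slow ones.

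**Theorem 4.**

(i) *Let $h:\mathbb N_+\to\mathbb N_+$ be nondecreasing and unbounded, and let $h^{-1}(y)=\min\{T:h(T)\ge y\}$. Run BLT with $n=2$, $b=h(T)$ and $\kappa=2$. For all finite $d,m$ and every $(d,[1,m])$-adversary,*

$$Reg(T)=O\big(\sqrt{h(T)NT}+h^{-1}(m+d)\big).$$

(ii) *Let $N=2$ and $T\ge2$, and let $\mathcal A_d$ be the class of $(d,\{d,d+1,\dots\})$-adversaries. Each of $\mathcal A_2$ and $\mathcal A_3$ has minimax regret $\Theta(\sqrt T)$. However, every player has $Reg(T)\ge T^{2/3}/768$ against some member of $\mathcal A_2\cup\mathcal A_3$.*

*Proof Sketch of Theorem 4.* For a forgetful adversary all large lags are blind, so overestimating $L$ is safe. For the class $\mathcal A_d$, the only blind lag is $d$. We construct feedback in which arm 1 looks better over a window of two slots and worse over a window of three. A member of either class can produce this pattern, and the two members have different best arms. ∎

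## 4 Conclusion

The power of a delay adversary is governed by the first blind lag of its view. For fixed $N$, $d$ and $S$, the minimax regret is $\Theta(\sqrt T)$ if there is a blind lag and $\Theta(T^{2/3})$ otherwise.

One gap remains. For general views our bounds differ by a factor $O(\log^{3/2}d)$, and we do not know whether some growing factor is necessary. The simplest unresolved case is $S=\{d,d+1,\dots\}$. It would also be interesting to treat views that vary with time.

# Appendix

Each lemma is stated where it is first needed and proved in a subsection after the main argument.

## A Proof of Theorem 2

If $nb>T$, the bound exceeds $T$, so assume $nb\le T$. Then $K\le2T/(nb)$. Give all arms zero reward after slot $T$ and let the algorithm continue through round $K+1$. This does not change the regret.

Let $\mu_{k,i}$ be the average of $s_i(t)$ over round $k$. Let $\omega_k$ be the fresh randomness of round $k$. It consists of the $\theta_I$ and of two uniform variables used to sample $A_k$ and $A'_k$. Put $\mathcal F_k=\sigma(\omega_1,\dots,\omega_k)$, with $\mathcal F_k$ trivial for $k\le0$.

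By induction, the pulls of round $k$ are $\mathcal F_k$-measurable, while $D_k$ and $p_{k+3}$ are $\mathcal F_{k+1}$-measurable. In particular, both $p_k$ and $p_{k+1}$ are $\mathcal F_{k-1}$-measurable.

Let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$, $A_k$, $A'_k$ and $\omega_{k+1}$. Given $\mathcal G_k$, the pulls before round $k$ and those in round $k+1$ are fixed. The variables $\theta_I$ of round $k$ keep their original joint law.

**Lemma 2.** *We have $\mathbb E[D_k\mid\mathcal G_k]=\mu_{k,A_k}-\mu_{k,A'_k}$ and $\mathbb E[D_k^2\mid\mathcal G_k]\le\sigma^2$.*

The next lemma applies to any estimates $D_k$ and any $\sigma>0$. We will use it again in Appendix C.

**Lemma 3.** *Let $p_1,p_2,p_3$ be uniform and update by (3) with $\eta=1/(4\sigma\sqrt K)$. Suppose that $p_k$ and a scalar $\lambda_k$ are $\mathcal F_{k-1}$-measurable, that $A_k\sim p_k$ given $\mathcal F_{k-1}$, and that for every $i$,*

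$$\big|\mathbb E[D_k\mid\mathcal F_{k-1},A_k=i]-(\mu_{k,i}-\lambda_k)\big|\le\beta,\qquad\mathbb E[D_k^2\mid\mathcal F_{k-1},A_k=i]\le\sigma^2 .$$

*Then for every $i$,*

$$\sum_{k=1}^K\mathbb E\big[\mu_{k,i}-\langle p_k,\mu_k\rangle\big]\le28\sigma\sqrt{NK}+2\beta K .$$

By Lemma 2, these hypotheses hold with $\lambda_k=\langle p_k,\mu_k\rangle$ and $\beta=0$. Given $\mathcal F_{k-1}$, each pull of round $k$ has law $p_k$. Hence

$$Reg(T)\le28\sigma\,nb\sqrt{NK}\le600\,\Gamma^{3/2}\sqrt{nbNT}.$$

Since $2^J<2n$ and $x\mapsto x^{2/3}$ is subadditive,

$$\Gamma\le\sum_{j\le J}\Big(\frac{2^j}n\Big)^{1/3}+\sum_{j\ge0}\min\{1,\kappa2^{-j}\}^{2/3}\le\frac{2^{1/3}}{1-2^{-1/3}}+\lceil\log_2\kappa\rceil+\frac1{1-2^{-2/3}}\le10+\log_2\kappa .$$

This proves the theorem. ∎

### A.1 Proof of Lemma 2

All expectations in this proof are conditional on $\mathcal G_k$. Put

$$R_x=\sum_{t\in\text{cell }x}s_{a(t)}(t),\qquad B_x=B\big((k-1)nb+xb+1\big).$$

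Then $0\le R_x\le b$, and (1) gives

$$Q_x=R_x+B_{x-1}-B_x.\tag{4}$$

**The mean.** For $u\in[1,n]$,

$$\sum_{x=u}^{u+n-1}Q_x=\sum_{x=u}^{u+n-1}R_x+B_{u-1}-B_{u+n-1}.$$

The term $B_{u-1}$ depends only on pulls before cell $u$. The lags from the slots of cell $u$ to the time of $B_{u+n-1}$ are exactly $(n-1)b+1,\dots,nb$. They are all blind, so by Lemma 1 this term does not depend on the pulls of cell $u$ either. Therefore

$$\sum_{x=u}^{u+n-1}Q_x=\Delta_u\,\mathbb I[X_u>0]+\big(\text{a function of }(X_v)_{v\ne u}\big),\tag{5}$$

where $\Delta_u=\sum_{t\in\text{cell }u}\big(s_{A_k}(t)-s_{A'_k}(t)\big)$.

Each $Q_x$ is a function of the sign pattern of $X=(X_1,\dots,X_n)$. For $z\in\mathbb R^n$, let $F_x(z)=\mathbb E\,Q_x(X+z)$. Conditionally on the variables of levels $j\ge1$, this expectation is a polynomial in $n$ Laplace distribution functions. These have bounded continuous derivatives, so $F_x$ is continuously differentiable.

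Moving $z$ along the indicator of $I\cap[1,n]$ is the same as shifting $\theta_I$. Differentiating the density of $\theta_I$ gives

$$\sum_{u\in I\cap[1,n]}\partial_uF_x(0)=\mathbb E\big[Q_x\,\xi_I/w_I\big].$$

Let $W_x=[x-n+1,x]\cap[1,n]$. It equals $[1,x]$ for $x\le n$, and $[1,n]\setminus[1,x-n]$ for $x>n$. By the definition of $\varphi_x$, we get $\mathbb E[\varphi_xQ_x]=\sum_{u\in W_x}\partial_uF_x(0)$. Exchanging sums and using (5),

$$\sum_{x=1}^{2n-1}\mathbb E[\varphi_xQ_x]=\sum_{u=1}^n\sum_{x=u}^{u+n-1}\partial_uF_x(0)=\rho\sum_{u=1}^n\Delta_u=nb\rho\,(\mu_{k,A_k}-\mu_{k,A'_k}).$$

**The second moment.** For $j<J$, let $\mathcal L_j$ be the set of level-$j$ nodes that are left children and are contained in $[1,n-1]$. These are the only level-$j$ nodes that occur in some $P(x)$, and $|\mathcal L_j|\le n/2^j$. A node $I\in\mathcal L_j$ belongs to $P(x)$ exactly when $x$ lies in

$$E_I=[\max I,\ \max I+2^j-1]\cap[1,n-1].$$

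Thus $\sum_x\varphi_xQ_x=\sum_{j=0}^JV_j/w_j$, where

$$V_J=\xi_{\rm root}\sum_{x=n}^{2n-1}Q_x,\qquad V_j=\sum_{I\in\mathcal L_j}\xi_I\sum_{x\in E_I}(Q_x-Q_{n+x})\quad(j<J).$$

The sets $E_I$ of one level are disjoint, and $Q_x\ge0$. By (4) and $d\le nb$, for every $j\le J$,

$$|V_j|\le\sum_{x=1}^{2n-1}Q_x\le2nb+d\le3nb.\tag{6}$$

For a second bound, fix $j<J$. For $I\in\mathcal L_j$, let

$$U_I=\sum_{x\in E_I\setminus\{\max I\}}R_x-\sum_{x\in E_I}R_{n+x}.$$

Then $|U_I|\le2^jb$. By (4), $U_I$ differs from $\sum_{x\in E_I}(Q_x-Q_{n+x})$ by at most $b+2d$.

The cells in the first sum defining $U_I$ lie in the right sibling of $I$. Those in the second sum lie in round $k+1$. Since $R_x$ depends only on the arm pulled in cell $x$, no $U_I$ depends on $(\theta_{I'})_{I'\in\mathcal L_j}$. Conditionally on all the other variables, $\sum_I\xi_IU_I$ is therefore a Rademacher sum. Its second moment is at most $(n/2^j)(2^jb)^2$. Consequently,

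$$\|V_j\|_2\le b\sqrt{n2^j}+\frac n{2^j}(b+2d)\le nb\Big(\sqrt{2^j/n}+2\kappa2^{-j}\Big).\tag{7}$$

Use (6) if $j=J$ or $\kappa2^{-j}\ge1$, in which case $c_j\ge1$. Use (7) otherwise. In all cases $\|V_j\|_2\le3nb\,c_j$, so

$$\|D_k\|_2\le\frac3\rho\sum_j\frac{c_j}{w_j}=\frac{3\Gamma}\rho .$$

The characteristic function of $X_u$ is $y\mapsto\prod_j(1+w_j^2y^2)^{-1}$. It is positive and integrable, so the density of $X_u$ is largest at $0$. A density bounded by $\rho$ has variance at least $1/(12\rho^2)$, and $X_u$ has variance $2\Gamma$. Thus $1/\rho\le\sqrt{24\Gamma}$, and $\|D_k\|_2\le3\sqrt{24}\,\Gamma^{3/2}\le\sigma$. ∎

### A.2 Proof of Lemma 3

The function $\mathcal D$ is the Bregman divergence of $-2\sum_i\sqrt{p_i}$, and the maximizer in (3) has positive coordinates. Write $p=p_k$, $p'=p_{k+3}$ and $g=g_k$. For every $q$ in the simplex, the three-point identity gives

$$\eta\langle q-p,g\rangle=\mathcal D(q,p)-\mathcal D(q,p')+\eta\langle p'-p,g\rangle-\mathcal D(p',p).$$

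Since $\eta\sigma\le1/4$, we have $\eta g_i\sqrt{p_i}\le1/4+4\eta^2\sigma^2\le1/2$. With $y_i=\sqrt{p'_i}-\sqrt{p_i}$, the last two terms above equal

$$\sum_i\Big(\eta g_i(2y_i\sqrt{p_i}+y_i^2)-\frac{y_i^2}{\sqrt{p_i}}\Big)\le\sum_i\Big(2\eta g_iy_i\sqrt{p_i}-\frac{y_i^2}{2\sqrt{p_i}}\Big)\le2\eta^2\sum_ip_i^{3/2}g_i^2 .$$

Moreover,

$$\mathbb E\Big[\sum_ip_i^{3/2}g_i^2\,\Big|\,\mathcal F_{k-1}\Big]\le(2\sigma^2+32\eta^2\sigma^4)\sum_i\sqrt{p_i}\le4\sigma^2\sqrt N .$$

Take $q$ to be the unit vector $\boldsymbol e_i$, whose divergence from the uniform distribution is $2\sqrt N-2$. Telescoping along the three residue classes of $k$ gives

$$\sum_{k=1}^K\mathbb E\langle\boldsymbol e_i-p_k,g_k\rangle\le\frac{6\sqrt N}\eta+8\eta\sigma^2K\sqrt N.\tag{8}$$

Truncating at a level $v$ changes the conditional mean of $D_k$ by at most $\sigma^2/v$. For arm $j$ this is $4\eta\sigma^2/\sqrt{p_j}$, which is the bonus in (3). Hence

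$$-\beta\le\mathbb E[g_j\mid\mathcal F_{k-1}]-(\mu_{k,j}-\lambda_k)\le\beta+\frac{8\eta\sigma^2}{\sqrt{p_j}} .$$

It follows that

$$\mu_{k,i}-\langle p,\mu_k\rangle\le\mathbb E[\langle\boldsymbol e_i-p,g\rangle\mid\mathcal F_{k-1}]+2\beta+8\eta\sigma^2\sqrt N .$$

Together with (8), the total is at most $6\sqrt N/\eta+16\eta\sigma^2K\sqrt N+2\beta K=28\sigma\sqrt{NK}+2\beta K$. ∎

## B Proof of Theorem 3

The first lemma says that a small bonus can be given any delay up to $L$.

**Lemma 4.** *Let $M\le L$ be a positive integer and $0<\varepsilon\le\min\{1/4,\ d/(8M)\}$. Fix an arm $i^*$, numbers $1/4\le y_t\le3/4$, and for each slot $u$ a probability vector $\pi_u$ supported on $[1,M]$. There is a $(d,S)$-adversary with $s_i(t)=y_t+\varepsilon\,\mathbb I[i=i^*]$ such that, for every sequence of pulls,*

$$Z(t+1)=y_t+\varepsilon\sum_{u\le t}\mathbb I[a(u)=i^*]\,\pi_u(t+1-u).$$

The second lemma controls what the player can learn. Let $\chi(y)=2\cos(2\pi(y-\frac12))$ for $1/4\le y\le3/4$, and let $\chi=0$ elsewhere. Then $f=\chi^2$ is a probability density, the classical one of least Fisher information on this interval. A *shift rule* is a sequence $\delta=(\delta_k)_{k\le K}$, where $\delta_k$ is a measurable function of $y_1,\dots,y_{k-1}$. Let $\mathbb P_\delta$ be the law on $\mathbb R^K$ with density $\prod_kf(y_k-\delta_k)$.

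**Lemma 5.** *If $\sum_k(\delta_k-\delta'_k)^2\le V$ everywhere, then $\mathrm{TV}(\mathbb P_\delta,\mathbb P_{\delta'})\le2\pi\sqrt V$.*

**The instance.** Let $b^*=(d^2T/N)^{1/3}$ and set

$$b=\max\{1,\lfloor\min\{L/2,\,b^*,\,T\}\rfloor\},\qquad K=\lfloor T/b\rfloor,\qquad\varepsilon=\min\Big\{\frac1{50}\sqrt{\frac NK},\ \frac d{16b},\ \frac14\Big\}.$$

Split the first $Kb$ slots into $K$ blocks of length $b$. Draw $\zeta_1,\dots,\zeta_K$ independently from $f$. Apply Lemma 4 with $M=2b\le L$, with $y_t=\zeta_k$ on block $k$, and with $\pi_u$ uniform on

$$\{t+1-u:\ t\text{ is one of the }b\text{ slots that follow the block of }u\}.$$

Replace all reward vectors after slot $Kb$ by zero. This does not affect $Z(t+1)$ for $t\le Kb$.

Let $x_{i,k}$ be the fraction of block $k$ spent on arm $i$, with $x_{i,0}=0$. For every $t$ in block $k$,

$$Z(t+1)=Y_k\triangleq\zeta_k+\varepsilon x_{i^*,k-1}.$$

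Given the player's random seed, $x_{i,k}$ is a function of $Y_1,\dots,Y_k$. So $Y$ has law $\mathbb P_\delta$ with $\delta_k=\varepsilon x_{i^*,k-1}$. From now on our laws include the seed. Lemma 5 still applies, by conditioning on it.

**The good arm is rarely found.** Let $\mathbb P_0$ be the law with no shifts, which does not involve $i^*$. Choose $i^*$ such that $\mathbb E_0\sum_kx_{i^*,k}\le K/N$. Put

$$\Lambda=\frac{3K}{2N}\le\frac{3K}4,\qquad\mathcal E=\Big\{\sum_{k\le K}x_{i^*,k}\le\Lambda\Big\}.$$

By Markov's inequality, $\mathbb P_0(\mathcal E)\ge1/3$.

Define the stopped rule $\delta'_k=\delta_k\,\mathbb I[\sum_{j<k}x_{i^*,j}\le\Lambda]$. Then $\sum_k(\delta'_k)^2\le\varepsilon^2\Lambda$ everywhere, and the densities of $\mathbb P_\delta$ and $\mathbb P_{\delta'}$ agree on $\mathcal E$. By Lemma 5,

$$\mathbb P_\delta(\mathcal E)=\mathbb P_{\delta'}(\mathcal E)\ge\frac13-2\pi\varepsilon\sqrt\Lambda\ge\frac13-\frac{2\pi\sqrt{3/2}}{50}\ge\frac16 .$$

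On $\mathcal E$, at least $Kb/4$ of the first $Kb$ pulls miss $i^*$. Since $Kb\ge T/2$, the regret averaged over $\zeta$ is at least

$$\frac{\varepsilon Kb}{24}\ge\frac{\varepsilon T}{48}\ge\frac1{2400}\min\Big\{\sqrt{bNT},\ \frac{dT}b,\ T\Big\}.$$

Some fixed $\zeta$ therefore gives at least this regret.

**The choice of $b$.** Note that $\sqrt{b^*NT}=dT/b^*=(dN)^{1/3}T^{2/3}$. Since $b\ge\min\{L/3,b^*/2,T\}$, we have $\sqrt{bNT}\ge\Phi/\sqrt3$. Since either $b=1$ or $b\le b^*$, we have $dT/b\ge\Phi$. The regret is thus at least $\Phi/(2400\sqrt3)\ge\Phi/4200$. ∎

### B.1 Proof of Lemma 4

We first build a chain of visible lags, starting from $k_0=0$. Suppose that $k_j+d<M$. Then $d\le k_j+d<L$, so the lag $k_j+d$ is not blind, and $S$ meets $[k_j+1,k_j+d-1]$. Let $k_{j+1}$ be the largest element of this intersection. Stop at the first index $q$ with $k_q+d\ge M$. We have $k_q<M$, and we set $k_{q+1}=M$.

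By maximality, $k_{j+2}\ge k_j+d$ whenever $j+2\le q$. If $q\ge1$, this gives

$$M>k_{q-1}+d\ge d\lfloor(q-1)/2\rfloor+d\ge dq/2 .$$

In all cases, $\varepsilon q\le2\varepsilon M/d\le1/4$.

Let $\Pi_u(k)=\sum_{\tau>k}\pi_u(\tau)$. For $0\le j\le q$, define

$$\boldsymbol v_{u,j}=\sum_{\tau=k_j+1}^{k_{j+1}}\pi_u(\tau)\,\boldsymbol e_{\tau-k_j}+\mathbb I[j<q]\,\Pi_u(k_{j+1})\,\boldsymbol e_{k_{j+1}-k_j+1}-\mathbb I[j>0]\,\Pi_u(k_j)\,\boldsymbol e_1 .$$

Every term that is present has its index in $[1,d]$. The components of $\boldsymbol v_{u,j}$ sum to $1$ if $j=0$ and to $0$ otherwise. Set

$$\boldsymbol r_i(t)=y_t\boldsymbol e_1+\varepsilon\,\mathbb I[i=i^*]\,\boldsymbol v_{t,0}+\varepsilon\sum_{1\le j\le q,\ k_j<t}\mathbb I[a(t-k_j)=i^*]\,\boldsymbol v_{t-k_j,\,j}.$$

This vector uses only lags in $S$, and its components have the required sum. Only the first component receives negative terms, and it is at least $y_t-\varepsilon q\ge0$. So it defines a $(d,S)$-adversary.

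A pull of $i^*$ in slot $u$ adds $\varepsilon\boldsymbol v_{u,j}$ to the vector of slot $u+k_j$, for each $j$. The first term of $\boldsymbol v_{u,j}$ delivers $\pi_u(\tau)$ in slot $u+\tau$, for $k_j<\tau\le k_{j+1}$. The second term arrives in slot $u+k_{j+1}+1$, where the third term of $\boldsymbol v_{u,j+1}$ cancels it. Summing over $u$ gives the formula for $Z$. ∎

### B.2 Proof of Lemma 5

We may assume $2\pi\sqrt V<1$. The function $\chi$ is absolutely continuous, with $\int\chi^2=1$ and $\int(\chi')^2=4\pi^2$. Hence

$$\alpha_k\triangleq\int\chi(y-\delta_k)\chi(y-\delta'_k)\,dy=1-\tfrac12\|\chi(\cdot-\delta_k)-\chi(\cdot-\delta'_k)\|_2^2\ge1-2\pi^2(\delta_k-\delta'_k)^2>0 .$$

Let $\nu$ be the law whose $k$-th conditional density is $\chi(y_k-\delta_k)\chi(y_k-\delta'_k)/\alpha_k$. The Hellinger affinity of $\mathbb P_\delta$ and $\mathbb P_{\delta'}$ is

$$\alpha=\mathbb E_\nu\prod_k\alpha_k\ge1-2\pi^2V .$$

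Therefore $\mathrm{TV}\le\sqrt{1-\alpha^2}\le\sqrt{2(1-\alpha)}\le2\pi\sqrt V$. ∎

## C Proof of Theorem 1 and Corollary 1

All the lower bounds follow from Theorem 3. For the upper bounds, we first show that for every view,

$$Reg^*(T;d,S)\le116\,(dN)^{1/3}T^{2/3}.\tag{9}$$

This is the batching argument of Wang et al. (2021) and Wan et al. (2022), tuned to $d$.

If $T<dN$, then (9) follows from $Reg(T)\le T$. Otherwise, $b=\lceil(d^2T/N)^{1/3}\rceil$ lies between $d$ and $T$. Use $K=\lceil T/b\rceil\le2T/b$ rounds of length $b$, with zero rewards after slot $T$. In round $k$, pull a single arm $A_k\sim p_k$ and set $D_k=b^{-1}\sum_{t\in\text{round }k}Z(t+1)$. Update by (3) with $\sigma=2$.

By (1), $|D_k-\mu_{k,A_k}|\le d/b$, and so $0\le D_k\le2$. Lemma 3 with $\lambda_k=0$ and $\beta=d/b$ gives

$$Reg(T)\le56b\sqrt{NK}+2dK\le56\sqrt{2bNT}+4dT/b .$$

This implies (9).

If $L<\infty$, Theorem 2 with $(n,b,\kappa)=(L,1,1+d)$ gives $O((\log d)^{3/2}\sqrt{LNT})$. Taking the best of this bound, (9) and the trivial bound $T$ proves Theorem 1.

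For Corollary 1(i), we have $L=m+d$. If $m$ is finite, then all lags from $L$ on are blind. Theorem 2 with $(n,b,\kappa)=(2,L,2)$ then gives $O(\sqrt{LNT})$, and we combine this with (9). If $m=\infty$, then (9) suffices.

For Corollary 1(ii), the blind lags are the integers in $[d,\ell_0]$. If $\ell_0<d$, there are none, and we use (9). If $\ell_0\ge d$, then $L=d$, and $\Phi=\sqrt{dNT}$ because $T\ge dN$. If $\ell_0\ge2d$, we can use $(n,b,\kappa)=(2,d,2)$ in Theorem 2. ∎

## D Proof of Theorem 4

**Part (i).** If $h(T)\ge m+d$, then $(2,h(T))$ is admissible and $2\ge1+d/h(T)$, so Theorem 2 applies. Otherwise $Reg(T)\le T<h^{-1}(m+d)$.

**Part (ii).** The claim about each separate class follows from Theorem 1. For the union, let

$$b=\lceil T^{1/3}\rceil\ge2,\qquad K=\lfloor T/b\rfloor\le b^2,\qquad\varepsilon=\frac1{48b}.$$

As in Appendix B, use $K$ blocks of length $b$, independent levels $\zeta_k\sim f$, and zero rewards after slot $Kb$.

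Let $x_t=\mathbb I[a(t)=1]$, with $x_t=0$ for $t\le0$. For $t$ in block $k$, let $\psi_t$ be the fraction of block $k-2$ spent on arm 1, with $\psi_t=0$ if $k\le2$. Put

$$H_t=\sum_{u\le t}(x_u-\psi_u).$$

Then $0\le H_t\le3b$. Because $b\ge2$, the difference $H_t-x_t-x_{t-1}-x_{t-2}$ depends only on the pulls up to slot $t-3$.

We define two adversaries, indexed by a sign. On block $k$, their totals are $s_1(t)=\zeta_k\pm\varepsilon$ and $s_2(t)=\zeta_k$. For $t\ge1$, put

$$G_t^\pm=\tfrac18+\varepsilon(\pm H_t-x_{t-1}+x_{t-2}),\qquad\gamma_t=2\varepsilon(1-x_t),$$

and let $\gamma_0=0$. The vector of the pulled arm is

$$\boldsymbol r^+(t)=\big(s_{a(t)}(t)-G_t^+,\ \ G_t^+\big),$$

$$\boldsymbol r^-(t)=\big(s_{a(t)}(t)-G_t^-+\gamma_{t-1},\ \ G_t^--\gamma_{t-1}-\gamma_t,\ \ \gamma_t\big).$$

*Both adversaries are valid.* Each vector sums to $s_{a(t)}(t)$. All components are nonnegative, because

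$$|G_t^\pm-\tfrac18|\le(3b+1)\varepsilon,\qquad0\le\gamma_t\le2\varepsilon,\qquad s_{a(t)}(t)\ge\tfrac14-\varepsilon,\qquad(3b+5)\varepsilon\le\tfrac18 .$$

The variable $x_{t-1}$ cancels in $G_t^+$, so the first adversary lies in $\mathcal A_2$. Both $x_{t-1}$ and $x_{t-2}$ cancel in $G_t^--\gamma_{t-1}$, so the second lies in $\mathcal A_3$.

*They are hard to distinguish.* In both cases $B(t+1)=G_t^\pm$ for $1\le t\le Kb$, and $B(1)=0$. By (1), for $t$ in block $k$,

$$Z(t+1)=(\zeta_k\pm\varepsilon\psi_t)+\varepsilon(x_{t-1}-2x_{t-2}+x_{t-3})-\tfrac18\mathbb I[t=1].$$

The first term is constant on the block, and we call it $Y_k$. The remaining terms are the same function of the pulls under both signs. Given the player's seed, the pulls through block $k$ are therefore the same function of $Y_1,\dots,Y_k$ under both signs.

The two laws of $Y$ come from shift rules that differ by at most $2\varepsilon$ in each coordinate. By Lemma 5, their total variation distance is at most $4\pi\varepsilon\sqrt K\le\pi/12<1/2$.

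Let $n_1=\sum_{t\le Kb}x_t$. The two regrets, averaged over $\zeta$, sum to

$$\varepsilon\big(\mathbb E_+[Kb-n_1]+\mathbb E_-[n_1]\big)\ge\frac{\varepsilon Kb}2=\frac K{96}\ge\frac{T^{2/3}}{384}.$$

For one of the two signs and some fixed $\zeta$, the regret is thus at least $T^{2/3}/768$. ∎
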